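\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The convergence cone of preconditioned inverse iteration\\ with a nonsymmetric preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preconditioned inverse iteration with a fixed step size is the basic preconditioned solver for symmetric positive definite eigenvalue problems. Its sharp convergence rate bound depends on the preconditioner only through a contraction factor $\gamma<1$, whether or not the preconditioner is symmetric. We ask how small the angle between the initial vector and the targeted eigenspace must be to guarantee convergence, and find that here symmetry does matter. If $g$ is the relative spectral gap, the rate bound covers angles of order $\sqrt g$. For symmetric preconditioners, a variant of the method is known to admit an angle independent of $g$. We prove that for fixed, possibly nonsymmetric, preconditioners with a given $\gamma\in(0,1)$ the largest angle that is always admissible has the exact order
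\[
\big(\log(1/g)\big)^{-\frac2\pi\arcsin\gamma},\qquad g\to0,
\]
in the energy inner product. From initial angles of this order, the eigenvector error decreases with the known sharp convergence factor and a prefactor independent of the gap and of the problem size. From an angle larger by a constant factor, the method can miss the targeted eigenvalue. The proofs use the Schwarz lemma and a construction with Toeplitz matrices.
\end{abstract}

\section{Introduction}

A preconditioner for a symmetric positive definite matrix $A$ is an inexpensive approximation $T$ of $A^{-1}$. Many natural approximations are not symmetric. A Gauss--Seidel sweep is one example, and a multigrid cycle without post-smoothing is another. They can be symmetrized, at up to twice the cost, so it is useful to know what symmetry contributes to convergence.

For the eigenvalue problem $Ax=\lambda Bx$, the model method for such questions is preconditioned inverse iteration,
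\begin{equation}\label{e.pinvit}
x_{k+1}=x_k-T\big(A-\lambda(x_k)B\big)x_k,\qquad \lambda(x)=\frac{x^TAx}{x^TBx},
\end{equation}
which targets the smallest eigenvalue $\lambda_1$. Its non-asymptotic analysis goes back to D'yakonov; see \cite{D}. A sharp bound for one step has been obtained by Knyazev and Neymeyr \cite{KN03,KN09}. Bouwmeester, Dougherty, and Knyazev \cite{BDK} report savings from nonsymmetric multigrid preconditioning, and observe that the bound does not need the symmetry of $T$. Argentati, Knyazev, Neymeyr, Ovtchinnikov, and Zhou \cite{AKNOZ} give a short proof under the sole assumption $\|I-TA\|_A\le\gamma<1$. They replace the preconditioner by a ball containing all possible next iterates. Symmetric and nonsymmetric preconditioners lead to the same ball, and to the same worst case.

The sharp bound guarantees convergence to $\lambda_1$ once the Rayleigh quotient is below the next eigenvalue $\lambda_2$. Suppose that all we know about $x_0$ is its angle to the targeted eigenspace, in the $A$-based inner product. To be sure that $\lambda(x_0)<\lambda_2$, we then need an angle of order $\sqrt g$, where $g=1-\lambda_1/\lambda_2$ is the relative gap. This is a severe demand for clustered eigenvalues, since exact inverse iteration converges from every acute angle. The analyses of the accelerated methods in \cite{SC,SCB} place even stronger demands on $\lambda(x_0)$.

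The work closest to ours is by Alimisis, Kressner, Shao, and Vandereycken \cite{AKSV}. For a symmetric positive definite $T$, they prove convergence of a variant of \eqref{e.pinvit}, with restricted step sizes, in a cone of initial vectors whose opening does not depend on $g$. Their asymptotic bound for the number of iterations agrees with the sharp one up to a constant factor. The proof treats the method as steepest descent in the geometry defined by $T^{-1}$, which requires symmetry.

This leaves the question of whether a cone independent of the gap also exists for nonsymmetric preconditioners, as the theory of \cite{AKNOZ} might suggest. In this paper we show that it does not, and find the exact order at which the cone closes. Let $T$ be the same on every step, and let its numerical range lie in a sector of half-angle $\psi$. One can take $\psi=0$ for a symmetric $T$, and $\psi=\arcsin\gamma$ in all cases. Theorem~\ref{t.conv} proves convergence of \eqref{e.pinvit} from all initial angles up to a constant multiple of $(1+\log(1/g))^{-2\psi/\pi}$. It bounds the eigenvector error with the sharp convergence factor of \cite{KN03} and a prefactor depending only on $\gamma$. For $\psi=0$, this adds to \cite{AKSV} the original step size and the sharp factor, although the explicit cone of \cite{AKSV} may be wider than ours. Theorem~\ref{t.sharp} shows that for every $\psi>0$ the order of the angle cannot be improved as $g\to0$.

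The effect builds up over many steps. The nonlinear part of \eqref{e.pinvit} moves the iterate by an amount proportional to the current eigenvalue error, so what matters is the sum of these errors. Bounding the sum leads to a square function estimate for a product of two matrices, one of them nonsymmetric. Such estimates belong to the circle of Kato's square root problem \cite{K}, and McIntosh \cite{M} has shown that the abstract form of that problem has a negative answer. Our examples borrow his idea of combining a Toeplitz matrix with a geometrically graded diagonal matrix. Logarithmic bounds for the related functional calculus of general analytic semigroups can be found in \cite{S} and references there. We need the exact power of the logarithm, and we must also show that the nonlinear iteration realizes it.

\section{Convergence bounds in terms of the initial angle}\label{s.2}

Let $A$ and $B$ be real symmetric positive definite matrices. As in \cite{AKNOZ}, we work with the problem $Bx=\mu Ax$ and maximize $\mu(x)=1/\lambda(x)$. The distinct eigenvalues are $\mu_1>\mu_2>\dots>0$, with any multiplicities, and $g=1-\mu_2/\mu_1$. We write $\theta(x)\in[0,\pi/2]$ for the angle, in the $A$-based inner product, between $x$ and the eigenspace $\mathcal V_1$ of $\mu_1$. Method \eqref{e.pinvit} reads
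\begin{equation}\label{e.it}
x_{k+1}=x_k+\frac1{\mu(x_k)}T\big(Bx_k-\mu(x_k)Ax_k\big).
\end{equation}
The real matrix $T$ does not depend on $k$, and satisfies, in the spectral norm,
\begin{equation}\label{e.gamma}
\|I-A^{1/2}TA^{1/2}\|\le\gamma,\qquad 0<\gamma<1.
\end{equation}
We measure its departure from symmetry by an angle $\psi\in[0,\arcsin\gamma]$ such that
\begin{equation}\label{e.psi}
|\arg(y^*Ty)|\le\psi\quad\text{for all complex }y\ne0 .
\end{equation}
By \eqref{e.gamma}, the numerical range of $A^{1/2}TA^{1/2}$ lies in the disk with center $1$ and radius $\gamma$. Thus \eqref{e.psi} always holds with $\psi=\arcsin\gamma$, and it holds with $\psi=0$ if $T$ is symmetric. We set
\[
b=\frac{2\psi}{\pi}\in[0,1),\qquad \sigma=\gamma+(1-\gamma)\frac{\mu_2}{\mu_1}=1-(1-\gamma)g .
\]
We use the following known result; see \cite[Theorem 2.1, Lemma 2.2, and the beginning of Section 4]{AKNOZ}.

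\begin{theorem}\label{t.known}
Let $T$ satisfy \eqref{e.gamma}. The vector $\mu(x_k)x_{k+1}$ lies in the ball
\[
\mathcal B_k=\{y:\ \|A^{-1}Bx_k-y\|_A\le\gamma\|A^{-1}Bx_k-\mu(x_k)x_k\|_A\},
\]
and every $y\in\mathcal B_k$ is nonzero and has $\mu(y)\ge\mu(x_k)$. If $\mu(x_k)>\mu_2$, then
\begin{equation}\label{e.known}
\frac{\mu_1-\mu(x_{k+1})}{\mu(x_{k+1})-\mu_2}\le\sigma^2\,\frac{\mu_1-\mu(x_k)}{\mu(x_k)-\mu_2}.
\end{equation}
\end{theorem}

Our first theorem replaces the assumption $\mu(x_0)>\mu_2$ by an assumption on the angle. Its part (a) does not involve the gap.

\begin{theorem}\label{t.conv}
There are constants $c,C>0$, depending only on $\gamma$, with the following property. Let $T$ satisfy \eqref{e.gamma} and \eqref{e.psi}, let $x_k$ be given by \eqref{e.it}, and let $t=\tan\theta(x_0)$.
\begin{enumerate}
\item[(a)] If $t\le c\,(1+\log N)^{-b}$ for an integer $N\ge1$, then for $0\le k\le N$
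\[
\tan\theta(x_k)\le Ct,\qquad \frac{\mu_1-\mu(x_k)}{\mu_1}\le\frac{Ct^2}{k+1}.
\]
\item[(b)] If $t\le c\,(1+\log(1/g))^{-b}$, then for all $k\ge0$
\[
\tan\theta(x_k)\le C\sigma^kt,\qquad
\frac{\mu_1-\mu(x_k)}{\mu_1}\le C\Big(g+\frac1{k+1}\Big)\sigma^{2k}t^2 .
\]
\end{enumerate}
\end{theorem}

The second theorem shows that the logarithm is needed, with exactly this exponent.

\begin{theorem}\label{t.sharp}
For every $\psi\in(0,\pi/2)$ there are constants $C,g_0>0$ with the following property. For every $g\in(0,g_0]$ there exist real matrices $A=I$, $B$, and $T$ of order at most $C\log(1/g)$, and a vector $x_0$, such that
\begin{enumerate}
\item[(a)] $B$ is symmetric positive definite, $\mu_1$ is simple, and $1-\mu_2/\mu_1=g$;
\item[(b)] $T$ satisfies \eqref{e.gamma} with $\gamma=\sin\psi$, and hence satisfies \eqref{e.psi};
\item[(c)] $\tan\theta(x_0)\le C(\log(1/g))^{-b}$, but $\mu(x_k)\le\mu_2$ for all iterates \eqref{e.it}.
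\end{enumerate}
\end{theorem}

Fix $\gamma$ and $\psi$, and let $\Theta(g)$ be the supremum of the angles $\Theta\le\pi/2$ such that $\theta(x_0)\le\Theta$ implies $\mu(x_k)\to\mu_1$, for all problems with gap $g$ and all $T$ satisfying \eqref{e.gamma} and \eqref{e.psi}. The two theorems give
\[
\Theta(g)\asymp\big(\log(1/g)\big)^{-2\psi/\pi},\qquad g\to0 .
\]
For $\gamma=1/2$, for example, $\Theta(g)$ is bounded away from zero over symmetric preconditioners, and has the order $(\log(1/g))^{-1/3}$ over all preconditioners. The result can also be stated without the gap. If $\psi>0$ and $\tan\theta(x_0)\le t$ with a small $t$, then the method reaches a relative eigenvalue error $\exp(-ct^{-1/b})$ for every spectrum, while for some spectra the error never falls below $\exp(-Ct^{-1/b})$.

From now on, $c$ and $C$ denote positive constants that depend only on $\gamma$ and may change from line to line. The first step of both proofs is the usual change of variables $x\mapsto A^{1/2}x$. It replaces $T$ by $A^{1/2}TA^{1/2}$, preserves \eqref{e.psi}, and allows us to take $A=I$. Scaling $B$ does not affect \eqref{e.it}, so we also take $\mu_1=1$. We denote
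\[
H=I-B,\quad S=I-TH,\quad G=T^{-1},\quad \|z\|_H^2=(Hz,z).
\]
Then $0\le H\le I$, the null space of $H$ is $\mathcal V_1$, and \eqref{e.it} becomes
\begin{equation}\label{e.split}
x_{k+1}=Sx_k+\delta_kTBx_k,\qquad
\delta_k=\frac1{\mu(x_k)}-1=\frac{\|x_k\|_H^2}{(Bx_k,x_k)} .
\end{equation}
The errors $\delta_k\ge1-\mu(x_k)\ge0$ do not increase, by Theorem~\ref{t.known}. Their sum
\[
D_k=\delta_0+\dots+\delta_{k-1},\qquad D_0=0,
\]
controls the total effect of the nonlinear term in \eqref{e.split}.

The second step is to bound the linear part of \eqref{e.split}. Here symmetry plays no role.

\begin{lemma}\label{l.ritt}
Let $\|I-T\|\le\gamma$, and let $H$ be any symmetric matrix with $0\le H\le I$. There is $M\ge1$, depending only on $\gamma$, such that for all complex $z$ and all $k\ge0$
\begin{gather}
\|G\|\le\frac1{1-\gamma},\qquad \Re(Gz,z)\ge\frac{\|z\|^2}{1+\gamma},\label{e.G}\\
\|S^kz\|\le M\|z\|,\qquad \|S^kz\|_H\le\frac{M\|z\|}{\sqrt{k+1}}.\label{e.power}
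\end{gather}
\end{lemma}

\begin{proof}
The bound for $\|G\|$ is immediate. For $z=Ty$, expanding $\|y-z\|^2\le\gamma^2\|y\|^2$ and using $\|y\|\ge\|z\|/(1+\gamma)$, we get
\[
2\Re(Gz,z)\ge\|z\|^2+(1-\gamma^2)\|y\|^2\ge\frac{2\|z\|^2}{1+\gamma}.
\]
Let $|\zeta|>1$ and $s=\zeta-1$, so that $\Re(1/s)>-1/2$. We have $\zeta I-S=sT(G+H/s)$, and the Hermitian part of $G+H/s$ is at least $\big(\frac1{1+\gamma}-\frac12\big)I$. Therefore
\begin{equation}\label{e.res}
\|(\zeta I-S)^{-1}\|\le\frac{M_0}{|\zeta-1|},\qquad M_0=\frac{2(1+\gamma)}{(1-\gamma)^2}.
\end{equation}
This is Ritt's resolvent condition. It is known to imply $\|S^k\|\le C$ and $\|(I-S)S^k\|\le C/(k+1)$; see \cite{EFR,L,NZ} or the Appendix. Since $H=G(I-S)$, both bounds in \eqref{e.power} follow.
\end{proof}

\section{The special case with $\psi=0$: symmetric preconditioners}\label{s.3}

By \eqref{e.power}, the linear iteration has eigenvalue errors of order $t^2/k$, which just fail to be summable. We need a better bound for their sum. In this section we reduce Theorem~\ref{t.conv}, for every $\psi$, to a bound for one integral, and evaluate the integral for a symmetric $T$.

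We repeatedly use the following consequence of Minkowski's inequality. Let $\sum_{k=0}^N\|S^kz\|_H^2\le Q\|z\|^2$ for all $z$, and let $y_{k+1}=Sy_k+f_k$. Then $y_k=S^ky_0+\sum_{l<k}S^{k-1-l}f_l$, so that for $n\le N$
\begin{equation}\label{e.mink}
\Big(\sum_{k=0}^n\|y_k\|_H^2\Big)^{1/2}\le\sqrt Q\,\Big(\|y_0\|+\sum_{k<n}\|f_k\|\Big).
\end{equation}

Given $N\ge1$, let $H_N$ be obtained from $H$ by raising all eigenvalues smaller than $1/N$ to $1/N$, and let $L=TH_N$. An eigenpair of $L$ satisfies $\lambda(Gy,y)=(H_Ny,y)>0$. Hence the eigenvalues of $L$ are nonzero and have $|\arg\lambda|\le\psi$, and we can define the quadratic form
\begin{equation}\label{e.V}
V(z)=\int_0^\infty\|e^{-\tau L}z\|_{H_N}^2\,d\tau .
\end{equation}

\begin{lemma}\label{l.sum}
If $V(z)\le W\|z\|^2$ for all real $z$, then $\sum_{k=0}^N\|S^kz\|_H^2\le CW\|z\|^2$.
\end{lemma}

\begin{proof}
Let $y(\tau)=e^{-\tau L}z$, so that $G\dot y=-H_Ny$ and $\int_0^\infty2(H_Ny,\dot y)\,d\tau=-\|z\|_{H_N}^2$. By \eqref{e.G},
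\[
\|\dot y\|_{H_N}^2\le\|\dot y\|^2\le(1+\gamma)(G\dot y,\dot y)=-(1+\gamma)(H_Ny,\dot y).
\]
Consequently,
\[
V(z-Lz)=\int_0^\infty\|y+\dot y\|_{H_N}^2\,d\tau\le V(z)-\frac{1-\gamma}2\|z\|_{H_N}^2 .
\]
Summation gives $\sum_{k\ge0}\|(I-L)^kz\|_{H_N}^2\le2W\|z\|^2/(1-\gamma)$.

The vectors $y_k=S^kz$ satisfy $y_{k+1}=(I-L)y_k+f_k$ with $f_k=T(H_N-H)y_k$, and $\|f_k\|\le2M\|z\|/N$ by \eqref{e.power}. It remains to apply \eqref{e.mink} with $I-L$ and $H_N$ in place of $S$ and $H$, and to use $H\le H_N$.
\end{proof}

Method \eqref{e.it} is homogeneous, so for $\theta(x_0)<\pi/2$ we can assume that $x_0=v+z$, where $v\in\mathcal V_1$, $\|v\|=1$, $z\perp\mathcal V_1$, and $\|z\|=t$.

\begin{lemma}\label{l.nonlin}
Let $V(z)\le W\|z\|^2$ for all real $z$, where $W\ge1$. If $t\le c/W$, then for $0\le k\le N$
\[
\|x_k-v\|\le4Mt\le\frac12,\qquad \delta_k\le\frac{Ct^2}{k+1}.
\]
\end{lemma}

\begin{proof}
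Let $Q=CW$ be the constant from Lemma~\ref{l.sum}, and choose $c$ so that $8Mt\le1$ and $64Qt\le1$. Since $Sv=v$, the vectors $y_k=x_k-v$ satisfy $y_{k+1}=Sy_k+f_k$ with $f_k=\delta_kTBx_k$.

Assume, for some $k\le N$, that $D_k\le t$ and $\|y_l\|\le1/2$ for all $l<k$. This is true for $k=0$. Then $\|f_l\|\le3\delta_l$ for $l<k$, and \eqref{e.power} gives $\|y_k\|\le M(t+3D_k)\le4Mt\le1/2$. For $l\le k$ we now have $(Bx_l,x_l)\ge(x_l,v)^2\ge1/4$, so that $\delta_l\le4\|y_l\|_H^2$. By \eqref{e.mink},
\[
D_{k+1}\le4Q(t+3D_k)^2\le64Qt^2\le t,
\]
which completes the induction.

For $1\le k\le N$, the second bound in \eqref{e.power} yields
\[
\|y_k\|_H\le\frac{Mt}{\sqrt{k+1}}+3M\sum_{l<k}\frac{\delta_l}{\sqrt{k-l}} .
\]
The sequence $\delta_l$ does not increase, while $(k-l)^{-1/2}$ increases. By Chebyshev's sum inequality, the last sum is at most $(D_k/k)\,2\sqrt k\le2t/\sqrt k$. Together with $\delta_k\le4\|y_k\|_H^2$ and $\|y_0\|_H\le t$, this proves the lemma.
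\end{proof}

We claim that Theorem~\ref{t.conv} follows from the estimate
\begin{equation}\label{e.key}
V(z)\le C(1+\log N)^b\|z\|^2\quad\text{for all real }z .
\end{equation}
Indeed, part (a) is then Lemma~\ref{l.nonlin}, which gives $\tan\theta(x_k)\le8Mt$. For part (b), take $N=\lfloor1/g\rfloor$. Decreasing $c$ if necessary, we obtain from Lemma~\ref{l.nonlin}
\begin{equation}\label{e.enter}
1-\mu(x_N)\le Ct^2g\le g/2,\qquad (x_N,v)>0 .
\end{equation}
Thus $\mu(x_N)>\mu_2$, and \eqref{e.known} implies, for $k\ge N$,
\[
\max\Big\{\tan^2\theta(x_k),\ \frac{1-\mu(x_k)}g\Big\}
\le\frac{1-\mu(x_k)}{\mu(x_k)-\mu_2}\le Ct^2\sigma^{2(k-N)} .
\]
The first inequality here comes from $\mu(x)\le\cos^2\theta(x)+\mu_2\sin^2\theta(x)$. By convexity, $\sigma=1-g+g\gamma\ge\gamma^g$, so $\sigma^k\ge\gamma$ for all $k\le N$. Hence the last display proves (b) for $k\ge N$, and (a) proves it for $k\le N$.

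If $T$ is symmetric, then so is $G$, and $y(\tau)=e^{-\tau L}z$ satisfies
\[
\frac{d}{d\tau}(Gy,y)=2(G\dot y,y)=-2\|y\|_{H_N}^2 .
\]
Therefore $V(z)=(Gz,z)/2$. This proves \eqref{e.key}, and Theorem~\ref{t.conv}, for $\psi=0$.

\section{The general case with $\psi\in(0,\arcsin\gamma]$: nonsymmetric preconditioners}\label{s.4}

Without symmetry, $2(G\dot y,y)$ is no longer the derivative of $(Gy,y)$. We connect $V(z)$ with $(Gz,z)$ through an analytic function instead. For a real $z\ne0$, let
\[
\Phi(w)=(L^{-w}z)^T\,G\,L^wz,\qquad L^w=\exp(w\log L),
\]
where the principal logarithm $\log L$ is a real matrix. The function $\Phi$ is entire, and $\Phi(0)=(Gz,z)$.

\begin{lemma}\label{l.sector}
In the strip $0<\Re w<1$ we have $\Phi(w)\ne0$ and $|\arg\Phi(w)|\le\psi$. For real $\xi$,
\begin{equation}\label{e.mid}
\Phi(\tfrac12+\ii\xi)=\|L^{-1/2-\ii\xi}z\|_{H_N}^2 .
\end{equation}
\end{lemma}

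\begin{proof}
Since $GL=H_N$, we can write $\Phi(w)=(L^{-w}z)^TH_NL^{w-1}z$. For $w=\frac12+\ii\xi$, the two vectors in this product are complex conjugates, which gives \eqref{e.mid}. The symmetry of $H_N$ also gives $\Phi(1-w)=\Phi(w)$.

On the imaginary axis, $\Phi(\ii\xi)=y^*Gy$ with $y=L^{\ii\xi}z$. By \eqref{e.psi} and the identity $\Phi(1-w)=\Phi(w)$, we have $|\arg\Phi|\le\psi$ on both boundary lines of the strip. Thus the two harmonic functions $\sin\psi\,\Re\Phi\pm\cos\psi\,\Im\Phi$ are nonnegative on these lines.

The entries of $L^w$ are sums of polynomials in $w$ multiplied by $\lambda^w$, where $\lambda$ is an eigenvalue of $L$ and $|\arg\lambda|\le\psi$. Hence $\Phi(w)=O(e^{a|\Im w|})$ in the strip for any $a\in(2\psi,\pi)$. As $a<\pi$ and the strip has width one, the Phragm\'en--Lindel\"of principle shows that both harmonic functions are nonnegative inside. In particular, $\Re\Phi\ge0$. Since $\Re\Phi$ does not vanish identically, it is positive in the open strip.
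\end{proof}

\begin{lemma}\label{l.key}
Estimate \eqref{e.key} holds for $0<\psi\le\arcsin\gamma$.
\end{lemma}

\begin{proof}
Let $\ell=1+\log N$ and $d=1/(2\ell)$. We first bound $\Phi(d)$. For $s>0$, we have $(sI+L)^{-1}=(sG+H_N)^{-1}G$, so $\|(sI+L)^{-1}\|\le C/(s+1/N)$ by \eqref{e.G}. The representation
\[
\log L=\int_0^\infty(L-I)(sI+L)^{-1}\frac{ds}{1+s}
\]
then gives $\|\log L\|\le C\ell$. Therefore $\|L^{\pm d}\|\le C$ and $|\Phi(d)|\le C\|z\|^2$.

By Lemma~\ref{l.sector}, the function $\Phi^{1/b}$ is analytic in the strip, has a nonnegative real part, and is positive at $w=1/2$. The map $w\mapsto\tan\big(\frac\pi2(w-\frac12)\big)$ takes the strip conformally onto the unit disk, with $1/2$ going to the origin. The Schwarz lemma thus yields
\[
\frac{1-\rho}{1+\rho}\le\left|\frac{\Phi(w)}{\Phi(1/2)}\right|^{1/b}\le\frac{1+\rho}{1-\rho},
\qquad \rho=\big|\tan\big(\tfrac\pi2(w-\tfrac12)\big)\big| .
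\]
At $w=d$, the lower bound equals $\tan(\pi d/2)\ge d$. At $w=\frac12+\ii\xi$, the upper bound equals $e^{\pi|\xi|}$. Since $\pi b=2\psi$, we obtain
\begin{equation}\label{e.schwarz}
\Phi(\tfrac12+\ii\xi)\le e^{2\psi|\xi|}d^{-b}|\Phi(d)|\le C\ell^be^{2\psi|\xi|}\|z\|^2 .
\end{equation}

Finally, $\int_0^\infty\tau^{w-1}e^{-\tau L}z\,d\tau=\Gamma(w)L^{-w}z$ for $\Re w>0$. We apply Plancherel's theorem for the Mellin transform to \eqref{e.V}, and use $|\Gamma(\frac12+\ii\xi)|^2=\pi/\cosh\pi\xi$ together with \eqref{e.mid} and \eqref{e.schwarz}:
\[
V(z)=\int_{-\infty}^\infty\frac{\Phi(\frac12+\ii\xi)}{2\cosh\pi\xi}\,d\xi
\le\frac{C\ell^b}{\pi-2\arcsin\gamma}\,\|z\|^2 .\qedhere
\]
\end{proof}

By the reduction in Section~\ref{s.3}, this completes the proof of Theorem~\ref{t.conv}.

\section{Sharpness: missing the targeted eigenvalue}\label{s.5}

We now prove Theorem~\ref{t.sharp}. Throughout this section,
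\[
0<\psi<\pi/2,\qquad\gamma=\sin\psi,\qquad\beta=\tfrac12\sin\psi\cos\psi .
\]
We first build a block in which an error component of size $a$ contributes about $Wa^2$ to the sum $D_k$, with $W$ of the largest order allowed by \eqref{e.key}. We then combine blocks that converge one after another. While one block converges, the nonlinear term in \eqref{e.split} adds components proportional to $D_k$ to the later blocks. This makes $D_k$ grow geometrically, provided that the initial angle is at least of order $1/W$. The same term slowly rotates the iterate in the plane of the first two eigenvectors.

\begin{lemma}\label{l.block}
Let $\varepsilon,h\in(0,1]$, $W\ge1$, and $n=\big\lceil\pi\big(W/(\varepsilon\cos\psi)\big)^{1/b}\big\rceil$. There exist real $n\times n$ matrices $T$ and $H=H^T$ and a real unit vector $u$ such that, with $E=I-T$ and $S=I-TH$,
\begin{gather}
EE^T+\beta^2uu^T\le\gamma^2I,\qquad\|Eu\|\le\varepsilon,\label{e.b1}\\
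c\,8^{-n}h\,I\le H\le\tfrac12h\,I,\label{e.b2}\\
\sum_{k\ge0}\|S^kz\|_H^2\le2W\|z\|^2,\qquad\sum_{0\le k<\nu}\|S^ku\|_H^2\ge\frac W{20},\label{e.b3}
\end{gather}
for all $z$ and all integers $\nu\ge8^n/h$.
\end{lemma}

\begin{proof}
We imitate the function $\Phi$, with an annulus in place of the strip. Let
\[
\Psi(\zeta)=\Big[(1-\zeta)^{-b}+\Big(1-\frac1{4\zeta}\Big)^{-b}\Big]^{-1}
=\sum_{l\in\mathbb Z}\Psi_l\,\zeta^l,\qquad\tfrac14<|\zeta|<1 .
\]
Both terms in the brackets lie in the sector $|\arg|\le\psi$. Hence
\begin{equation}\label{e.Psi}
|\arg\Psi(\zeta)|\le\psi,\qquad|\Psi(\zeta)|\le|1-\zeta|^b/\cos\psi,
\end{equation}
and $\Psi$ extends continuously to $|\zeta|=1$ with $\Psi(1)=0$. The coefficients $\Psi_l$ are real. On the circle $|\zeta|=1/2$ the two terms are complex conjugates, $|1-\zeta|\in[\frac12,\frac32]$, and $|\arg(1-\zeta)|\le\pi/6$. Thus $\Psi$ is real on this circle, with values in $[\frac14,1]$.

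Let $F$ be the $n\times n$ Toeplitz matrix with entries $F_{ij}=\Psi_{j-i}$. With $\hat y(\xi)=\sum_jy_je^{-\ii j\xi}$, we have
\[
y^*Fy=\frac1{2\pi}\int_{-\pi}^\pi\Psi(e^{\ii\xi})\,|\hat y(\xi)|^2\,d\xi .
\]
Put $\alpha=1/W$, $R=\alpha I+(F+F^T)/2$, and $K=(F-F^T)/2$. Then \eqref{e.Psi} gives
\begin{equation}\label{e.RK}
\alpha I\le R\le CI,\qquad\pm\ii K\le\tan\psi\,(R-\alpha I).
\end{equation}
Let $\Lambda$ be diagonal with entries $\lambda_j=\alpha h4^{-j}$, $j=1,\dots,n$. The matrix $\Lambda^{-1/2}F\Lambda^{1/2}$ has entries $\Psi_{j-i}2^{-(j-i)}$, so it is the Toeplitz matrix with the real symbol $\Psi(e^{\ii\xi}/2)$. It follows that $(\alpha I+F)\Lambda$ is symmetric and
\begin{equation}\label{e.Lam}
\tfrac14\Lambda\le(\alpha I+F)\Lambda\le2\Lambda .
\end{equation}
We define
\[
Z=R^{-1/2}KR^{-1/2},\qquad T=(I+Z)^{-1},\qquad H=R^{-1/2}(\alpha I+F)\Lambda R^{-1/2}.
\]
As $\alpha I+F=R+K$, we have $TH=R^{1/2}\Lambda R^{-1/2}$. Moreover, $W\le n\le2^n$ implies $\lambda_n\ge8^{-n}h$. Now \eqref{e.b2} follows from \eqref{e.RK} and \eqref{e.Lam}.

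Let $y$ be the unit vector proportional to $\big(\sin\frac{\pi j}{n+1}\big)_{j=1}^n$, and let $u=R^{1/2}y/\|R^{1/2}y\|$. Since $y$ is the first eigenvector of the second difference matrix,
\[
\frac1{2\pi}\int_{-\pi}^\pi|1-e^{\ii\xi}|^2|\hat y|^2\,d\xi=4\sin^2\frac{\pi}{2(n+1)}\le\frac{\pi^2}{n^2}.
\]
By Bessel's inequality, \eqref{e.Psi}, and Jensen's inequality, both $\|Fy\|^2$ and $\|F^Ty\|^2$ are at most
\[
\frac1{2\pi}\int_{-\pi}^\pi|\Psi(e^{\ii\xi})|^2|\hat y|^2\,d\xi\le\frac{(\pi/n)^{2b}}{\cos^2\psi}\le\varepsilon^2\alpha^2 .
\]
Therefore $\|Ky\|\le\varepsilon\alpha$ and $\alpha\le(Ry,y)\le\|Ry\|\le2\alpha$, so that
\begin{equation}\label{e.u}
\|Zu\|\le\varepsilon,\qquad(Ru,u)\le4\alpha,\qquad\|R^{-1/2}u\|^2\ge W/2 .
\end{equation}

To prove \eqref{e.b3}, write $z=R^{1/2}z'$. By \eqref{e.Lam}, the quantity $\|S^kz\|_H^2$ lies between $\frac14$ and $2$ times $\sum_j\lambda_j(1-\lambda_j)^{2k}|z_j'|^2$. The sum
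\[
\sum_{0\le k<\nu}\lambda_j(1-\lambda_j)^{2k}=\frac{1-(1-\lambda_j)^{2\nu}}{2-\lambda_j}
\]
is always at most $1$, and is at least $2/5$ if $\nu\lambda_j\ge1$. Both claims follow, using $\|z'\|^2\le W\|z\|^2$ and \eqref{e.u}.

It remains to prove \eqref{e.b1}. The matrix $Z$ is skew-symmetric and $E=(I+Z)^{-1}Z$, so $\|Eu\|\le\|Zu\|\le\varepsilon$. By \eqref{e.RK}, the Hermitian matrix $X=\ii Z/\tan\psi$ satisfies $I\pm X\ge\alpha R^{-1}$. Hence
\[
(I-X^2)^{-1}=\tfrac12(I+X)^{-1}+\tfrac12(I-X)^{-1}\le R/\alpha,
\]
and a direct calculation gives
\[
\gamma^2I-EE^T=\gamma^2(I-X^2)(I+X^2\tan^2\psi)^{-1}\ge4\beta^2(I-X^2)\ge4\beta^2\alpha R^{-1}.
\]
Finally, $uu^T\le(Ru,u)R^{-1}\le4\alpha R^{-1}$, by the Cauchy--Schwarz inequality and \eqref{e.u}.
\end{proof}

We next choose the blocks. Set
\[
\omega=\beta/2,\qquad\kappa=(1+\ii)\omega,\qquad D_*=16/\omega .
\]
For parameters $\varepsilon,s_0\in(0,1]$, let $m$ be the smallest integer with $(1+\varepsilon)^ms_0>1+D_*$. Starting with $k_0=0$, define for $j=1,\dots,m$
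\[
\eta_j=\frac1{2j},\qquad
W_j=\max\Big\{1,\frac{(1+\varepsilon)^{1-j}}{\eta_j^2s_0}\Big\},\qquad
h_j=\frac{\varepsilon}{k_{j-1}+1},\qquad
k_j=k_{j-1}+\Big\lceil\frac{8^{n_j}}{h_j}\Big\rceil,
\]
where $n_j$, $T_j$, $H_j$, $u_j$, $E_j$, and $S_j$ are provided by Lemma~\ref{l.block} for $\varepsilon$, $h_j$, and $W_j$. The ratio $(k_j+1)/(k_{j-1}+1)$ lies between $8^{n_j}$ and $3\cdot8^{n_j}/\varepsilon$. For a fixed $\varepsilon$, we have $m=O(1+\log(1/s_0))$, and the series $\sum_jj^{2/b}(1+\varepsilon)^{-j/b}$ converges. Hence there is a constant $C_\varepsilon$, depending only on $\psi$ and $\varepsilon$, such that
\[
n_1+\dots+n_m\le\log(k_m+1)\le C_\varepsilon s_0^{-1/b}.
\]
The value of $\varepsilon$ is fixed in Lemma~\ref{l.growth} below. Given $g$, we take
\begin{equation}\label{e.s0}
s_0=\Big(\frac{4C_\varepsilon}{\log(1/g)}\Big)^b,\qquad N=\lceil g^{-1/2}\rceil .
\end{equation}
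Then $\sum_jn_j\le\frac14\log(1/g)$ and $k_m\le g^{-1/4}\le N$, and by \eqref{e.b2}
\begin{equation}\label{e.Hj}
H_j\ge(c/k_m)I\ge cg^{1/4}I .
\end{equation}
We take $g$ small, in terms of $\psi$ and $\varepsilon$ only. In particular, we assume that $g\le1/8$, $s_0\le1$, $gN\le\varepsilon s_0$, and $cg^{1/4}>g$ in \eqref{e.Hj}.

Our matrices act on $\mathbb C\oplus\mathbb C^{n_1}\oplus\dots\oplus\mathbb C^{n_m}$, regarded as a \emph{real} Euclidean space. For $x=(p,z_1,\dots,z_m)$, we define
\begin{align*}
Hx&=\big(\ii g\Im p,\ H_1z_1,\ \dots,\ H_mz_m\big),\\
Tx&=\big((1+\kappa)p,\ T_1z_1+\kappa\eta_1pu_1,\ \dots,\ T_mz_m+\kappa\eta_mpu_m\big),
\end{align*}
and $B=I-H$. The two largest eigenvalues of $B$ are $1$ and $1-g$. They are simple, with the eigenvectors $v_1=(1,0,\dots,0)$ and $v_2=(\ii,0,\dots,0)$. Also $B\ge\frac12I$, so that $\delta_k\le1$. By \eqref{e.b1}, each matrix $[\,E_j\ \ \beta u_j\,]$ has norm at most $\gamma$. Using $|\kappa|^2=\beta^2/2$, $\beta\le\gamma$, and $\sum_j\eta_j^2\le1$, we get
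\[
\|x-Tx\|^2\le\frac{\beta^2}2|p|^2+\gamma^2\sum_j\Big(\|z_j\|^2+\frac{\eta_j^2}2|p|^2\Big)\le\gamma^2\|x\|^2 .
\]
Thus (a) and (b) of Theorem~\ref{t.sharp} hold, and the order of the matrices is as claimed.

We look for the initial vector on the segment
\[
x_0(s)=(1,\ s\eta_1u_1,\ \dots,\ s\eta_mu_m),\qquad0\le s\le s_0,
\]
where $\tan\theta(x_0(s))\le s_0$. Denote by $p_k$ the first component of $x_k$. For a given $j$, denote by $\eta_jw_k$ its component in $\mathbb C^{n_j}$. Then \eqref{e.split} takes the form
\begin{align}
p_{k+1}&=p_k+(1+\kappa)q_k,& q_k&=\delta_kp_k-\ii g(1+\delta_k)\Im p_k,\label{e.p}\\
w_{k+1}&=S_jw_k+f_k,& f_k&=\delta_kT_j(I-H_j)w_k+\kappa q_ku_j,\label{e.w}
\end{align}
with $p_0=1$ and $w_0=su_j$.

\begin{lemma}\label{l.growth}
There is $\varepsilon\in(0,1]$, depending only on $\psi$, such that for all small $g$ the iteration started at $x_0(s_0)$ has $D_N>D_*$.
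\end{lemma}

\begin{proof}
Suppose that $D_N\le D_*$, and put $Y_k=s_0+D_k$. All step indices in this proof are at most $N$, and all constants are independent of $\varepsilon$, $j$, and $g$. In particular, the discrete Gronwall inequality with coefficients $C\delta_k+Cg$ costs only a constant factor, since $D_N\le D_*$ and $gN\le1$.

By \eqref{e.p}, we have $|q_k-\delta_kp_k|\le2g|p_k|$. Let $\tilde p_k=\prod_{l<k}(1+(1+\kappa)\delta_l)$. Gronwall's inequality gives $|p_k|+|\tilde p_k|\le C$ and $|p_k-\tilde p_k|\le CgN$, so that
\begin{equation}\label{e.q}
\sum_{k<N}|q_k-\delta_k\tilde p_k|\le CgN\le C\varepsilon s_0 .
\end{equation}
From \eqref{e.w}, \eqref{e.q}, and Lemma~\ref{l.ritt} applied to $S_j$, we get $\|w_k\|\le CY_k+C\sum_{l<k}\delta_l\|w_l\|$. Hence
\begin{equation}\label{e.bounded}
\|w_k\|\le CY_k\le C,\qquad\|x_k\|\le C .
\end{equation}

Up to step $k_{j-1}$, we compare $w_k$ with $a_ku_j$, where
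\[
a_0=s_0,\qquad a_{k+1}=(1+\delta_k)a_k+\kappa\delta_k\tilde p_k .
\]
This recursion gives $|a_k|\le CY_k$. Its solution is $a_k=\tilde p_k-(1-s_0)P_k$, where $P_k=\prod_{l<k}(1+\delta_l)\ge1$. Since $|\tilde p_k|\ge\prod_{l<k}(1+\delta_l+\omega\delta_l)\ge P_k+\omega D_k$, we also have
\begin{equation}\label{e.a}
|a_k|\ge s_0+\omega D_k\ge\omega Y_k .
\end{equation}
The difference $e_k=w_k-a_ku_j$ satisfies $e_0=0$ and
\[
e_{k+1}=(I+\delta_kT_j)e_k-\delta_ka_kE_ju_j-(1+\delta_k)T_jH_jw_k+\kappa(q_k-\delta_k\tilde p_k)u_j .
\]
Write $Y=Y_{k_{j-1}}$. We have $\|E_ju_j\|\le\varepsilon$ and $k_{j-1}\|H_j\|\le\varepsilon$. Together with \eqref{e.q} and \eqref{e.bounded}, this shows that the norms of the last three terms, summed over $k<k_{j-1}$, do not exceed $C\varepsilon Y$. Therefore $\|e_{k_{j-1}}\|\le C\varepsilon Y$.

Now consider the steps $k_{j-1}\le k<k_j$, and let $\Delta=Y_{k_j}-Y$ be the sum of $\delta_k$ over these steps. The vectors $w_k-a_{k_{j-1}}S_j^{\,k-k_{j-1}}u_j$ start at $e_{k_{j-1}}$ and satisfy \eqref{e.w} with the same terms $f_k$. Over these steps, $\sum\|f_k\|\le C(\Delta+\varepsilon Y)$, by \eqref{e.q} and \eqref{e.bounded}. Using \eqref{e.mink}, both parts of \eqref{e.b3}, and \eqref{e.a}, we obtain
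\[
\Big(\sum_{k_{j-1}\le k<k_j}\|w_k\|_{H_j}^2\Big)^{1/2}
\ge\sqrt{W_j/20}\;\omega Y-C\sqrt{W_j}\,(\varepsilon Y+\Delta).
\]
Moreover, $\delta_k\ge\|x_k\|_H^2/\|x_k\|^2\ge c\,\eta_j^2\|w_k\|_{H_j}^2$. Hence there are $c_1,C_1>0$, depending only on $\psi$, such that
\begin{equation}\label{e.Delta}
\sqrt\Delta\ge\eta_j\sqrt{W_j}\,\big(c_1Y-C_1(\varepsilon Y+\Delta)\big).
\end{equation}

Choose $\varepsilon=\min\{1,\ c_1/(4C_1),\ c_1^2/4\}$. We show by induction that $Y_{k_j}\ge(1+\varepsilon)^js_0$, which is true for $j=0$. If $Y\ge(1+\varepsilon)^{j-1}s_0$, then $\eta_j^2W_jY\ge1$. Were $\Delta<\varepsilon Y$, inequality \eqref{e.Delta} would give
\[
\Delta\ge\eta_j^2W_j\,(c_1Y/2)^2\ge c_1^2Y/4\ge\varepsilon Y .
\]
So $\Delta\ge\varepsilon Y$, which is the induction step. For $j=m$ we get $s_0+D_{k_m}>1+D_*$, contradicting $D_N\le D_*$.
\end{proof}

The proof of Theorem~\ref{t.sharp} is finished by two continuity arguments. The first one finds an initial vector that is carried to the neighborhood of $-v_1$. By \eqref{e.p}, for every $s\in[0,s_0]$,
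\[
p_{k+1}=\big(1+(1+\kappa)\delta_k+\vartheta_k\big)p_k,\qquad|\vartheta_k|\le4g .
\]
The factor has real part at least $1/2$. Thus $p_k\ne0$, and the total rotation angle
\[
\chi(s)=\sum_{k<N}\arg(p_{k+1}/p_k),
\]
with principal values of the arguments, is continuous in $s$. For $0\le\delta\le1$, we have $\arg(1+(1+\kappa)\delta)\ge\arctan(\omega\delta/3)\ge\omega\delta/4$. The term $\vartheta_k$ changes the argument by at most $8g$. Therefore
\[
\chi(s)\ge\omega D_N/4-8gN .
\]
For small $g$ we have $8gN<4-\pi$, so $D_N>D_*$ implies $\chi(s)>\pi$. By Lemma~\ref{l.growth}, $\chi(s_0)>\pi$, while $\chi(0)=0$. Hence $\chi(s_1)=\pi$ for some $s_1\in(0,s_0)$.

For $s=s_1$, the number $p_N$ is real and negative, and $D_N\le D_*$. In particular, $x_N\perp v_2$. By \eqref{e.Hj} and the monotonicity of $\delta_k$,
\[
cg^{1/4}\sin^2\theta(x_N)\le1-\mu(x_N)\le\delta_N\le D_*/N\le D_*g^{1/2}.
\]
So $\sin\theta(x_N)\le Cg^{1/8}$. For small $g$, the vector $x_N$, taken as a new initial vector, satisfies the assumption of Theorem~\ref{t.conv}(b). By \eqref{e.enter} with $v=-v_1$, a later iterate has $\mu(x_k)>\mu_2$ and $(x_k,v_1)<0$.

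For the second argument, consider the sets
\[
U_\pm=\{s\in[0,s_1]:\ \mu(x_k(s))>\mu_2\text{ and }\pm(x_k(s),v_1)>0\text{ for some }k\}.
\]
They are open in $[0,s_1]$, with $0\in U_+$ and $s_1\in U_-$. They are also disjoint. Indeed, if $\mu(x_k)>\mu_2$, then the ball $\mathcal B_k$ of Theorem~\ref{t.known} does not meet the hyperplane orthogonal to $v_1$. Its center is $Bx_k$, so $(x_{k+1},v_1)$ has the same sign as $(Bx_k,v_1)=(x_k,v_1)$, and this sign persists on all later steps.

Since $[0,s_1]$ is connected, some $s$ belongs to neither set. Every vector with $\mu(x)>\mu_2$ has $(x,v_1)\ne0$, so for this $s$ we have $\mu(x_k(s))\le\mu_2$ for all $k$. Together with $\tan\theta(x_0(s))\le s_0$ and \eqref{e.s0}, this proves Theorem~\ref{t.sharp}.

\section*{Conclusions}

Symmetric and nonsymmetric preconditioners of the same quality share the sharp convergence factor of preconditioned inverse iteration, but differ in the initial angles that they tolerate. For a fixed preconditioner, the angle that guarantees convergence has the exact order $(\log(1/g))^{-2\psi/\pi}$ as $g\to0$. For every $\psi>0$ it tends to zero with the gap, though far more slowly than the classical $\sqrt g$. The symmetrized preconditioner $T+T^T-T^TAT$ satisfies \eqref{e.gamma} with $\gamma^2$ and has $\psi=0$, so it removes the dependence on the gap.

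These are worst-case results, and we have not optimized the constants. Theorem~\ref{t.sharp} does not assert that a random initial vector fails with positive probability. We do not know whether the same exponent governs methods with line search, or whether common multigrid preconditioners exhibit the logarithmic loss.

\section*{Appendix}

For completeness, we recall the standard argument by which \eqref{e.res} bounds the powers of $S$, with constants depending only on $M_0$; cf.\ \cite{EFR,L,NZ}. Let $r^2=1+1/(k+1)$. Cauchy's formula for derivatives gives
\[
S^k=\frac1{k+1}\oint_{|\zeta|=r}\zeta^{k+1}(\zeta I-S)^{-2}\frac{d\zeta}{2\pi\ii}
=\frac2{(k+1)(k+2)}\oint_{|\zeta|=r}\zeta^{k+2}(\zeta I-S)^{-3}\frac{d\zeta}{2\pi\ii}.
\]
The mean value of $|\zeta-1|^{-2}$ over the circle is $1/(r^2-1)=k+1$, and $r^{k+3}\le3$. By \eqref{e.res}, we also have $\|(I-S)(\zeta I-S)^{-1}\|\le1+M_0$. The first formula, and the second one multiplied by $I-S$, now give
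\[
\|S^k\|\le3M_0^2,\qquad\|(I-S)S^k\|\le\frac{6M_0^2(1+M_0)}{k+2}.
\]

\end{document}
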